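\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{condT}{Condition T}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\tK}{\widetilde K}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\rank}{\operatorname{rank}}

\title{A polynomial-time, nearly minimax estimator for minor-free Gaussian graphical models with polynomially bounded condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian graphical model with $p$ variables and $O(p)$ edges can be estimated from about $p\log p$ observations, even if the graph is unknown and the precision matrix is badly conditioned. The procedures known to achieve this search over graphs. We show that the search can be avoided when the graph is planar or, more generally, excludes a fixed minor. Fix $\eps>0$. Suppose that the sample size $n$ is at least $p^{1+\eps}$, and that $n$ and the condition number are at most a fixed power of $p$. We construct a polynomial-time estimator whose Kullback--Leibler error is, for large $p$ and with high probability, at most $p^{1+\eps}/n$. This is within a factor $p^\eps$ of the optimal order for a known graph. Nothing is assumed about degrees, signs, edge strengths or decomposability. The estimate is not sparse, and the exponent in the running time is a large constant that depends on $\eps$, the excluded minor and the fixed power.
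\end{abstract}

\section{Introduction}

The dependence among many measured variables is commonly summarized by a graph. If $X\sim \mathsf N_p(0,\Omega^{-1})$, the graph $G$ joins $i$ and $j$ when the entry $\omega_{ij}$ of the precision matrix is nonzero, and its missing edges are conditional independences (Dempster, 1972). An unstructured $\Omega$ has of order $p^2$ free entries, and that many observations are needed to estimate the distribution of $X$. When $G$ has only $O(p)$ edges, one hopes that a little more than $p$ observations will do.

Statistically, this hope is justified. Devroye et al.\ (2020) show that a minimum distance estimator attains the rate $\{n^{-1}(p+|G|)\log p\}^{1/2}$ in total variation for an unknown graph with $|G|$ edges. Liu and Martin (2019) give the same rate, in Hellinger distance, for the posterior under an empirical $G$-Wishart prior, assuming that the true graph is decomposable. Notably, their Hellinger result does not ask for bounded eigenvalues. Their analysis works instead with a sieve in which the eigenvalues range between powers of $1/p$ and $p$. However, the first procedure enumerates graphs, and the second explores them by a Markov chain for which no mixing bound is given.

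Methods with a polynomial running time need more. The error bounds for the graphical lasso deteriorate polynomially with the condition number (Rothman et al., 2008). Misra et al.\ (2020) avoid the condition number, but need bounded degrees and a lower bound on the nonzero partial correlations. Kelner et al.\ (2020) treat attractive and walk-summable models. Trees are handled by the algorithm of Chow and Liu (1968), and Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) reach larger treewidth in time exponential in the treewidth. For discrete models, Bhattacharyya et al.\ (2024) treat a known chordal skeleton. None of this covers ill-conditioned models on an unknown planar graph, which is a basic case for spatial data. Such a graph can have treewidth of order $\sqrt p$ and vertices of any degree. Kelner et al.\ (2021) show that, on graphs of large treewidth, no preconditioner makes the lasso efficient for all sparse regressions, even if the graph is known.

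Nor can one first find the graph and then fit it. Let $X_1,\dots,X_{p-1}$ have as precision matrix the Laplacian of a connected planar graph plus $p^{-4}I$, and let $X_p$ be $X_1/p$ plus standard normal noise. The partial correlation of $X_1$ and $X_p$ is at most $1/p$, which is below the noise level $n^{-1/2}$ when $n<p^2$. Yet $X_1$ has variance at least $p^3$, so $X_p$ is almost a multiple of $X_1$, and a model that leaves it isolated is useless. A single graph can contain many such edges, whose effects cancel one another at many scales.

This paper shows that, in the polynomial range of eigenvalues used by Liu and Martin, nearly their rate can be attained in polynomial time whenever the graph excludes a fixed minor. This includes planar graphs, graphs of bounded genus and graphs of bounded treewidth. The estimator improves a pilot estimate repeatedly. Each update builds a multiscale basis supported on sets that the data certify to be connected in the unknown graph. Because the graph has no large complete minor, each block of $\Omega$ in this basis is approximately described by a bounded number of groups of regressors, which can be found by enumeration.

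The construction uses several older ideas. The hierarchy imitates nested dissection (George, 1973; Lipton et al., 1979). The basis is related to the operator-adapted wavelets of Owhadi (2017) and to the preconditioner of Kelner et al.\ (2021), both of which use a known geometry or graph. Describing interactions through nearby coarse coefficients goes back to Beylkin et al.\ (1991); see Armstrong et al.\ (2026) for a use of hierarchical rank structure in covariance estimation. The combinatorial tool is the weak coloring order of Kierstead and Yang (2003), which we use in the spirit of the closure arguments of Drange et al.\ (2016). Rank penalties are analyzed as in Bunea et al.\ (2011).

Section~\ref{s:model} defines the estimator. Section~\ref{s:rate} gives its rate, in Theorem~\ref{thm:rate}, and the bound on the effective dimension from which the rate follows, in Theorem~\ref{thm:dim}. Section~\ref{s:comp} treats computation, including the partitioning subroutine of Theorem~\ref{thm:cut}. Section~\ref{s:conc} concludes, and all proofs are in the Appendix. The paper contains no numerical experiments.

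\section{Model specification}\label{s:model}

\subsection{Data and loss}

We observe $n$ independent copies of $X\sim\mathsf N_p(0,\Omega^{\star-1})$. The graph of $\Omega^\star$, on $V=\{1,\dots,p\}$, is $G^\star$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Errors are measured in the relative norm
\[
\|\Delta\|_{\Omega}=\|\Omega^{-1/2}\Delta\,\Omega^{-1/2}\|_F .
\]
If $\Omega^\star/2\preceq\widehat\Omega\preceq3\Omega^\star/2$, then $\|\widehat\Omega-\Omega^\star\|_{\Omega^\star}^2$ bounds the Kullback--Leibler divergence of the fitted law from the true one, and hence the squared Hellinger distance.

Let $\R^A$ be the space of vectors supported on $A\subseteq V$. A positive definite matrix $K$ defines the inner product $u^\top Kv$. For disjoint $A$ and $A'$, the singular value decomposition of $K_{AA}^{-1/2}K_{AA'}K_{A'A'}^{-1/2}$ gives $K$-orthonormal \emph{principal vectors} $u_r\in\R^A$ and $v_r\in\R^{A'}$, with cosines $\rho_r=u_r^\top Kv_r$, for $r\le\min(|A|,|A'|)$. Put $\psi(A)=\log\det K_{AA}$ and
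\begin{equation}\label{eq:info}
\In(A;A')=\psi(A)+\psi(A')-\psi(A\cup A')=-\sum_r\log(1-\rho_r^2)\ge\sum_r\rho_r^2 .
\end{equation}
Under $\mathsf N_p(0,K^{-1})$, this is twice the mutual information of $X_A$ and $X_{A'}$ given the other variables.

\subsection{Pilot estimate}

The estimator uses a scale $g>1$, a number of levels $L$ and a group size $k$, all specified in Condition~T below. Split the data into batches of size $n_0=\lfloor n/\log^6p\rfloor$. A batch with data matrix $\mathbf X$ gives the estimate $\tK=(n_0-p)(\mathbf X^\top\mathbf X)^{-1}$. Let $K_0$ be the estimate from the first batch, and put
\[
\mathcal K=\{K:(1-1/g)K_0\preceq K\preceq(1+1/g)K_0\}.
\]
Starting from $K=K_0$, we apply the following update $\lceil\log_2n\rceil$ times. The last iterate is the estimator $\widehat\Omega$.

\subsection{Update}\label{ss:update}

Orthogonality in Step 3, and all principal vectors, refer to the inner product given by the current $K$.

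\paragraph{Step 1: clusters.} We grow a tree of \emph{clusters} with root $V$ and singleton leaves. To split a cluster $A$, first apply Theorem~\ref{thm:cut} to $K_{AA}$. This cuts $A$ into two sides, each of size at most $19|A|/20$. On each side, start with the partition into singletons and repeat the following $\lceil\log^3p\rceil$ times, with a new batch each time. \emph{Link} two current parts if some pair of their principal vectors satisfies
\[
|u_r^\top\tK v_r|>n_0^{-1/2}\log^2p,
\]
and then merge all parts connected by links. The final parts of both sides are the children of $A$. Clusters at the same depth share batches. The tree has depth at most $20\log p$, so for large $p$ there are enough batches for all the updates.

\paragraph{Step 2: cells.} Relabel the variables so that every cluster is an interval. Let $A^-$ and $A^+$ be the variables before and after $A$, and put
\[
t(A)=\In(A;A^-)+\In(A;A^+).
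\]
For $0\le\ell<L$, let $\Pp_\ell$ consist of the maximal clusters that either are singletons or satisfy
\[
|A|\le g^\ell\quad\text{and}\quad t(A)\le g^{1+\ell/2}.
\]
Let $\Pp_L=\{V\}$. These are nested partitions of $V$. A member of $\Pp_\ell$ is a \emph{cell} of level $\ell$, and the same set counts as a different cell at each level where it occurs. Write $z\prec A$ if the cell $z$ has lower level than the cell $A$ and is contained in it.

\paragraph{Step 3: basis.} We define subspaces $Y_A\subseteq F_A\subseteq\R^A$ by induction on the level. Let $F_A$ be the orthogonal complement of $\sum_{z\prec A}Y_z$ in $\R^A$. Consider the principal vectors in $\R^A$, relative to $A^-$ or to $A^+$, whose cosine exceeds $1/g$. Let $Y_A$ consist of the vectors in $F_A$ orthogonal to all of these.

Let the columns of $M_A$ be an orthonormal basis of $Y_A$, and extend it by the columns of $N_A$ to an orthonormal basis of $F_A$. Let $f_A$ be the number of columns of $N_A$. By induction, the columns of $N_A$ and of the $M_z$, $z\preceq A$, form a basis of $\R^A$. Since $f_V=0$, the matrix $M=(M_A)$, with one block for each cell, is square and invertible. Put
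\[
a_\ell=\max\{\dim F_z:\lev z\le\ell\}.
\]

\paragraph{Step 4: regression.} Let $Q$ be a cell of level $q$. For each $i<q$, there is a unique expansion
\begin{equation}\label{eq:expand}
M_Q=\sum_{z\prec Q,\ \lev z\le i}M_z\alpha_z+\sum_{P\prec Q,\ \lev P=i}N_P\beta_P ,
\end{equation}
whose coefficient matrices depend on $Q$ and $i$. For a set $J$ of at most $k$ cells, let $\Vv_i(J)$ be the span of the rows of those $\alpha_z$ and $\beta_P$ whose index lies in $J$. Let $\Vv_q(J)$ be the whole space of row vectors of length $\dim Y_Q$.

Now let $A$ be a cell of level $\ell\le q$. For $\ell\le i\le q$, let $\Gamma_i$ be the Euclidean projection onto the orthogonal complement of $\Vv_\ell+\dots+\Vv_{i-1}$ in $\Vv_\ell+\dots+\Vv_i$. Define the \emph{complexity} of a $\dim Y_A\times\dim Y_Q$ matrix $Z$ by
\[
c_J(Z)=\sum_{i=\ell}^qa_i\rank(Z\Gamma_i).
\]
Take a new batch, and let $\widehat B_{AQ}$ be the matrix $Z$ that, together with some $J$, minimizes
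\begin{equation}\label{eq:pen}
\|M_A^\top\tK M_Q-Z\|_F^2+\nu\,c_J(Z),\qquad\nu=n_0^{-1}\log^3p .
\end{equation}
Fill in the blocks with $\lev A>\lev Q$ by transposition, and symmetrize $\widehat B$. The next iterate is the projection of $M^{-\top}\widehat BM^{-1}$ onto $\mathcal K$ in the norm $\|\cdot\|_{K_0}$.

\section{Convergence properties}\label{s:rate}

\subsection{Setup and assumptions}

Fix an integer $h\ge3$ and constants $b\ge2$ and $\eps\in(0,1)$.

\begin{asmp}\label{a:n}
The sample size satisfies $p^{1+\eps}\le n\le p^b$.
\end{asmp}

\begin{asmp}\label{a:minor}
The complete graph on $h$ vertices is not a minor of $G^\star$.
\end{asmp}

\begin{asmp}\label{a:cond}
The ratio of the largest to the smallest eigenvalue of $\Omega^\star$ is at most $p^b$.
\end{asmp}

Assumption~\ref{a:n} covers the regime $p\asymp n^c$, $0<c<1$, of Liu and Martin (2019), and Assumption~\ref{a:cond} covers their sieve. Assumption~\ref{a:minor} implies $|G^\star|=O(p)$. It holds for planar graphs with $h=5$ and, for a suitable $h$, in every minor-closed class other than the class of all graphs.

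\begin{condT}
Take $g=p^{\eps/8}$, $L=\lceil8/\eps\rceil$ and $j=\lceil8(b+1)/\eps\rceil$. Let $k=k(h,L,j)$ be the constant in Lemma~\ref{lem:order}.
\end{condT}

We write $x\lesssim y$ if $x\le C(\log p)^Cy$ with $C$ depending only on $(h,b,\eps)$. ``Large $p$'' means $p\ge p_0(h,b,\eps)$. Running times count operations on real numbers, with exponentials, logarithms and spectral decompositions allowed as primitives.

\subsection{Recovery}

\begin{thm}\label{thm:rate}
Suppose that Assumptions~\ref{a:n}--\ref{a:cond} and Condition~T hold, and that $p$ is large. Then $\widehat\Omega$ can be computed in time $p^{C}$, where $C=C(h,b,\eps)$. With probability at least $1-1/p$, it satisfies $\Omega^\star/2\preceq\widehat\Omega\preceq3\Omega^\star/2$ and
\[
\|\widehat\Omega-\Omega^\star\|_{\Omega^\star}^2\le\frac{p^{1+\eps}}n .
\]
On this event, the Kullback--Leibler divergence and the squared Hellinger distance are also at most $p^{1+\eps}/n$.
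\end{thm}

\begin{proof}
See Appendix~\ref{p:rate}.
\end{proof}

The rate is optimal up to the factor $p^\eps$. Indeed, Devroye et al.\ (2020, Proposition~3.1) show that every estimator has worst-case expected total variation error at least a constant times $(p/n)^{1/2}$, once $n/p$ exceeds a constant. Their construction works for any known connected graph and uses only eigenvalues in $[1/2,3/2]$. Thus, in the setting of Theorem~\ref{thm:rate}, an unknown graph, a polynomial condition number and a polynomial running time together cost less than any power of $p$. For comparison, the inverse sample covariance matrix has squared error of order $p^2/n$. We know of no published polynomial-time estimator with a nearly linear guarantee on this class, even for planar graphs.

\subsection{Effective dimension}

The next result says that $\Omega^\star$, written in the basis $M$, is close to a matrix whose total complexity is nearly linear in $p$. The error of the current iterate enters both bounds, but weakly enough for the update to contract. Sums over $(A,Q)$ run over pairs of cells with $\lev A\le\lev Q$.

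\begin{thm}\label{thm:dim}
Suppose that Assumptions~\ref{a:n}--\ref{a:cond} and Condition~T hold, and that $p$ is large. Let $K$ be independent of the batches used in Step~1, with
\begin{equation}\label{eq:band}
(1-3/g)\Omega^\star\preceq K\preceq(1+3/g)\Omega^\star ,
\end{equation}
and put $\Er=\|K-\Omega^\star\|_{\Omega^\star}^2$. With probability at least $1-p^{-2}$, the matrix $B=M^\top\Omega^\star M$ satisfies $\|B-I\|\lesssim1/g$, and there are matrices $Z_{AQ}$ and sets $J_{AQ}$ of at most $k$ cells such that
\[
\sum_{(A,Q)}\|Z_{AQ}-B_{AQ}\|_F^2\lesssim\frac{\Er}{g^2}+\frac1n,\qquad
\sum_{(A,Q)}c_{J_{AQ}}(Z_{AQ})\lesssim g^6p\,(1+\Er).
\]
\end{thm}

\begin{proof}
See Appendix~\ref{p:dim}.
\end{proof}

The idea can be seen on a grid. A cell of size $m$ carries about $\sqrt m$ basis vectors, so the coarsest block has about $\sqrt p$ columns. Estimating its interaction with every other basis vector separately would cost $p^{3/2}$ parameters. But a coarse vector is orthogonal to all the finer vectors in its support, so its values near a small cell are determined by a few local coefficients in \eqref{eq:expand}. The difficulty is that weak edges can join a cell to many others, and we cannot tell which. The proof shows that, apart from a term of small total rank, all this influence passes through at most $k$ cells.

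\subsection{Technical remarks}

First, Assumption~\ref{a:minor} is used in two ways. It supplies separators of size $O(\sqrt m)$ in every subgraph with $m$ vertices. It also keeps the graph sparse after connected sets are contracted. The second use is the reason that Step~1 certifies connectivity: contracting disconnected sets can turn a planar graph into a dense one.

Second, the upper bounds in Assumptions~\ref{a:n} and~\ref{a:cond} let us truncate a Neumann series after a bounded number $j$ of terms. Elsewhere they contribute only logarithmic factors.

Third, the data enter the proofs only through Lemma~\ref{lem:noise}. That lemma also holds with $\Sigma^\star=\Omega^{\star-1}$ in place of $\Omega^\star$ and with $\tK=\mathbf X^\top\mathbf X/n_0$, because $n_0U^\top\tK U$ is then a standard Wishart matrix whenever $U^\top\Sigma^\star U=I$. So if it is the graph of the \emph{covariance} matrix that satisfies Assumption~\ref{a:minor}, and the other conditions of Theorem~\ref{thm:rate} hold, the same algorithm gives $\|\widehat\Sigma-\Sigma^\star\|_{\Sigma^\star}^2\le p^{1+\eps}/n$ with probability at least $1-1/p$.

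\section{Computation}\label{s:comp}

\subsection{Balanced cuts}

Step~1 needs a balanced cut with little information across it. The function $S\mapsto\In(S;S^c)$ is symmetric and submodular. For general functions of this kind, given by an oracle, balanced cuts cannot be approximated much better than within $\sqrt m$ on $m$ points (Svitkina and Fleischer, 2011). The following tool suffices here. We include a proof because we know of no published reference.

\begin{thm}\label{thm:cut}
Let $K$ be a positive definite $m\times m$ matrix, $m\ge2$, with condition number $\xi$, and put $\Lambda=\log(2m\xi)$. In time polynomial in $m$ and $\Lambda$, one can find a set $S$ with $m/20\le|S|\le19m/20$ and
\[
\In(S;S^c)\le C\Lambda^3\Bigl\{1+\min_{m/3\le|S'|\le2m/3}\In(S';S'^c)\Bigr\},
\]
where $C$ is a universal constant.
\end{thm}

\begin{proof}
See Appendix~\ref{p:cut}.
\end{proof}

The proof compares $\In$ with the cut functions of a family of weighted graphs. It then combines the region growing of Leighton and Rao (1999) with the relaxation method of Agmon (1954).

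\subsection{Running time}\label{ss:time}

If the condition number of $K_0$ exceeds $2p^b$, we stop and return $K_0$. This does not happen on the event used in the proof of Theorem~\ref{thm:rate}. Otherwise Theorem~\ref{thm:cut} runs in polynomial time at each of the fewer than $p$ clusters that are split, and the rest of Steps 1--3 is linear algebra.

For fixed $J$, the criterion \eqref{eq:pen} separates over $i$. It is minimized by keeping the singular values of $M_A^\top\tK M_Q\Gamma_i$ that exceed $(\nu a_i)^{1/2}$. There are at most $(L+1)p$ cells, so $O(p^k)$ sets $J$ have to be tried. The projection onto $\mathcal K$ clips the eigenvalues of one matrix. The total time is therefore polynomial in $p$, with an exponent dominated by $k$.

\section{Concluding remarks}\label{s:conc}

For models that exclude a fixed minor, with sample size and condition number polynomial in $p$, we have shown that nearly the minimax rate is attainable in polynomial time. The graph is never identified. It is enough to know that certain sets are connected in it.

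The result has clear limits. Our bound on $k$ is far too large for the algorithm to be practical, and we do not know whether the exponent can be made independent of $\eps$, or whether $p^\eps$ can be replaced by a power of $\log p$. The estimate is not sparse, so it does not share the property of the posterior of Liu and Martin (2019) that the fitted graph is small. Nor do we show that their posterior can be sampled efficiently. Finally, we have not analyzed finite-precision arithmetic.

\appendix

\section{Proofs of the theorems}

Throughout, $p$ is large, $\Omega=\Omega^\star$ and $\Delta=\Omega-K$. Note that $g^{L-1}<p\le g^L\le pg$ and $n\ge pg^8$. Also $1/n_0\lesssim1/n$, and $n_0\ge pg^7$.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{p:rate}

The running time was bounded in Section~\ref{ss:time}. For the rate we need two lemmas.

\begin{lem}\label{lem:noise}
Let $U_1$ and $U_2$ be matrices, independent of the batch, with at most $d$ columns in total and with $U_s^\top\Omega U_s\preceq2I$ for $s=1,2$. With probability at least $1-2\exp(-\frac12\log^2p)$,
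\[
\|U_1^\top(\tK-\Omega)U_2\|\le24(\sqrt d+\log p)/\sqrt{n_0}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{p:noise}.
\end{proof}

The failure probability is smaller than any power of $1/p$. We may therefore apply the lemma simultaneously to polynomially many pairs that are determined before the batch is drawn. Under \eqref{eq:band}, it applies to any matrices with $K$-orthonormal columns.

\begin{lem}\label{lem:oracle}
Suppose that \eqref{eq:band} holds. With probability at least $1-p^{-2}$ over the batch in Step~4, for all pairs $(A,Q)$, all sets $J$ of at most $k$ cells and all $Z$, the minimizer of \eqref{eq:pen} satisfies
\[
\|\widehat B_{AQ}-B_{AQ}\|_F^2\le3\|Z-B_{AQ}\|_F^2+4\nu\,c_J(Z).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{p:oracle}.
\end{proof}

Lemma~\ref{lem:noise} with $U_1=U_2=\Omega^{-1/2}$ shows that $\Omega\in\mathcal K$ with probability at least $1-p^{-2}$. On this event every member of $\mathcal K$, and so every iterate, satisfies \eqref{eq:band}.

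Consider one update, with squared errors $\Er$ before and $\Er'$ after it. Symmetrization and projection onto $\mathcal K$ do not increase the error in the norms in which they are carried out, and the norms $\|\cdot\|_{K_0}$ and $\|\cdot\|_\Omega$ are equivalent. Moreover,
\[
\|M^{-\top}\widehat BM^{-1}-\Omega\|_\Omega=\|B^{-1/2}(\widehat B-B)B^{-1/2}\|_F\le2\|\widehat B-B\|_F
\]
when $\|B-I\|\le1/2$. So Theorem~\ref{thm:dim} and Lemma~\ref{lem:oracle} give, with conditional probability at least $1-2p^{-2}$,
\[
\Er'\lesssim\frac\Er{g^2}+\frac1n+\frac{g^6p(1+\Er)}n\lesssim\frac\Er{g^2}+\frac{g^6p}n .
\]
For large $p$, this implies $\Er'\le\Er/2+g^7p/n$. The initial squared error is at most $p$, by \eqref{eq:band}. After $\lceil\log_2n\rceil$ updates it is at most $p/n+2g^7p/n\le p^{1+\eps}/n$. The failure probabilities add up to less than $1/p$.

Finally, let $\mu_r$ be the eigenvalues of $\Omega^{-1/2}\widehat\Omega\Omega^{-1/2}-I$. They lie in $[-1/2,1/2]$, so the Kullback--Leibler divergence $\frac12\sum_r\{\mu_r-\log(1+\mu_r)\}$ is at most $\sum_r\mu_r^2$. \qed

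\subsection{Proof of Theorem~\ref{thm:dim}}\label{p:dim}

For $A\subseteq V$, put $\Er_A=\|\Delta_{AA}\|_{K_{AA}}^2$. This is the squared norm of a compression of $K^{-1/2}\Delta K^{-1/2}$, so it increases with $A$, and $\Er_V\le2\Er$. For a family $\Qq$ of disjoint sets with union $U$, put
\[
T(\Qq)=\sum_{P\in\Qq}\psi(P)-\psi(U)\ge0 .
\]
We first record four lemmas. The last three hold on the event of the first.

\begin{lem}\label{lem:tree}
With probability at least $1-p^{-2}$, every cluster other than $V$ is connected in $G^\star$, and the children of every non-singleton cluster $A$ satisfy $T(\text{children of }A)\lesssim\sqrt{|A|}+\Er_A$.
\end{lem}

\begin{proof}
See Appendix~\ref{p:tree}.
\end{proof}

\begin{lem}\label{lem:count}
Put $\Phi_\ell=\sum_{P\in\Pp_\ell}f_P$ and $\Phi_{-1}=p$. For $0\le\ell\le L$,
\[
\sum_{A\in\Pp_\ell}\dim Y_A\le\Phi_{\ell-1}\quad\text{and}\quad\Phi_{\ell-1}\,a_\ell\lesssim g^6p(1+\Er).
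\]
\end{lem}

\begin{proof}
See Appendix~\ref{p:count}.
\end{proof}

Say that two cells \emph{touch} if they intersect or are joined by an edge of $G^\star$. Every cell touches itself. If $A$ and $z$ do not touch, then $u^\top\Omega v=0$ for all $u\in\R^A$ and $v\in\R^z$. Given a linear order on the cells, let $J(A)$ be the set of cells $z$ that can be reached from $A$ by a walk of at most $j+1$ steps between touching cells, on which $z$ is the smallest cell. In particular $A\in J(A)$. If $A$ and $Q$ touch, then $Q\in J(A)$ or $A\in J(Q)$.

\begin{lem}\label{lem:order}
There is a constant $k$, depending only on $(h,L,j)$, and a linear order on the cells such that $|J(A)|\le k$ for every cell $A$.
\end{lem}

\begin{proof}
See Appendix~\ref{p:order}.
\end{proof}

We will use the following observation twice. Let $X'$ be obtained from a block matrix $X$ by keeping at most $k$ blocks in each block row. By Cauchy--Schwarz, $|X'x|^2\le k\sum_{A,z}|X_{Az}x_z|^2$. Writing $X_{\cdot z}$ for a block column, we get
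\begin{equation}\label{eq:mask}
\|X'\|\le\sqrt k\,\max_z\|X_{\cdot z}\|\le\sqrt k\,\|X\| .
\end{equation}

\begin{lem}\label{lem:basis}
The matrices $W=I-B$ and $I-M^\top KM$ have operator norm $\lesssim1/g$.
\end{lem}

\begin{proof}
See Appendix~\ref{p:basis}.
\end{proof}

Lemma~\ref{lem:basis} is the first claim of the theorem. We now construct the matrices $Z_{AQ}$.

\paragraph{Expansion at one level.} Fix a cell $Q$ and a level $i<\lev Q$. Let $\mathcal Z$ be the set of cells $z$ in the first sum of \eqref{eq:expand}, and stack the coefficients there into matrices $\alpha$ and $\beta$. Let $H$ be the block matrix with blocks $H_{AP}=M_A^\top\Omega N_P$. Multiplying \eqref{eq:expand} by $M^\top\Omega$ gives
\begin{equation}\label{eq:row}
B_{\cdot Q}=B_{\cdot\mathcal Z}\,\alpha+H\beta .
\end{equation}
For $z\in\mathcal Z$ we have $M_z^\top KM_Q=0$. Hence $B_{\mathcal ZQ}=D_{\mathcal ZQ}$, where $D=M^\top\Delta M$. The rows of \eqref{eq:row} indexed by $\mathcal Z$ therefore say that
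\begin{equation}\label{eq:fixed}
\alpha=D_{\mathcal ZQ}+W_{\mathcal Z\mathcal Z}\,\alpha-H_{\mathcal Z\cdot}\,\beta .
\end{equation}

We substitute \eqref{eq:fixed} into \eqref{eq:row} repeatedly, but in row $A$ we never substitute for an $\alpha_z$ with $z\in J(A)$. Formally, let $\mathsf m$ be the operation that sets to zero all blocks $(A,z)$ with $z\in J(A)$, and define
\[
S_1=\mathsf m(B_{\cdot\mathcal Z}),\qquad S_{r+1}=\mathsf m(S_rW_{\mathcal Z\mathcal Z}).
\]
Since $A\in J(A)$, we have $S_1=-\mathsf m(W_{\cdot\mathcal Z})$. By \eqref{eq:mask} and Lemma~\ref{lem:basis},
\[
\|S_r\|\le\{(1+\sqrt k)\|W\|\}^r\lesssim g^{-r}\qquad(r\le j+1).
\]
By \eqref{eq:fixed},
\[
S_r\alpha=S_rD_{\mathcal ZQ}-S_rH_{\mathcal Z\cdot}\beta+(S_rW_{\mathcal Z\mathcal Z}-S_{r+1})\alpha+S_{r+1}\alpha .
\]
Using this for $r=1,\dots,j$ and writing $S=S_1+\dots+S_j$, we obtain
\begin{equation}\label{eq:three}
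B_{\cdot Q}=X\alpha+X'\beta+R^{Q,i},
\end{equation}
where $X_{Az}=0$ unless $z\in J(A)$, and
\[
X'=H-SH_{\mathcal Z\cdot},\qquad R^{Q,i}=SD_{\mathcal ZQ}+S_{j+1}\alpha .
\]

\paragraph{The remainder.} We claim that $\|\alpha\|^2\lesssim p^b$. Let $x$ be a unit vector, and let $y_P$ be the restriction of $y=M_Qx$ to a cell $P\in\Pp_i$. Since $y^\top Ky=1$, the sum $\sum_Py_P^\top Ky_P$ is at most the condition number of $K$. The vector $\sum_{z\preceq P}M_z\alpha_zx$ is a $K$-orthogonal projection of $y_P$. By Lemma~\ref{lem:basis}, its squared $K$-norm is at least $\frac12\sum_{z\preceq P}|\alpha_zx|^2$. The claim follows.

Thus $\|R^{Q,i}\|_F^2\lesssim g^{-2}\|D_{\cdot Q}\|_F^2+g^{-2j}p^b\dim Y_Q$. We have $\|D\|_F^2\lesssim\Er$, $\sum_Q\dim Y_Q=p$ and $g^{-2j}\le p^{-2b-2}$. Hence
\begin{equation}\label{eq:bias}
\sum_{Q}\sum_{i<\lev Q}\|R^{Q,i}\|_F^2\lesssim\Er/g^2+1/n .
\end{equation}

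\paragraph{The second term of \eqref{eq:three}.} Suppose that $X'_{AP}\ne0$. Then there is a walk $A,z_1,\dots,z_r,P$ between touching cells, with $0\le r\le j$ and with no $z_s$ in $J(A)$. The smallest cell on this walk belongs to $J(A)$, so it is none of the $z_s$. If it is $P$, then $P\in J(A)$. Otherwise it is $A$, and reversing the walk shows that $A\in J(P)$. Therefore
\begin{equation}\label{eq:split}
B_{AQ}=G_i+U_i+R_A^{Q,i},
\end{equation}
where the rows of $G_i$ lie in $\Vv_i(J(A))$ and
\[
\rank U_i\le r_i(A):=\sum_{P\in\Pp_i:\ A\in J(P)}f_P .
\]
By Lemma~\ref{lem:order}, $\sum_Ar_i(A)\le k\Phi_i$.

\paragraph{Combining the levels.} Let $\ell=\lev A\le q=\lev Q$. Note first that if $Z=\sum_{i=\ell}^qZ_i$, where the rows of $Z_i$ lie in $\Vv_i(J)$, then $Z_{i'}\Gamma_i=0$ for $i'<i$. As $a_i$ is nondecreasing,
\begin{equation}\label{eq:cbound}
c_J(Z)\le(L+1)\sum_ia_i\rank Z_i .
\end{equation}
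There are three cases.

(a) If $A$ and $Q$ do not touch, then $B_{AQ}=0$, and we take $Z_{AQ}=0$.

(b) If $A\in J(Q)$, take $Z_{AQ}=B_{AQ}$. By \eqref{eq:cbound}, its complexity is $\lesssim a_q\dim Y_Q$. Each $Q$ occurs in at most $k$ such pairs, so their total complexity is $\lesssim\sum_q\Phi_{q-1}a_q$.

(c) Otherwise $Q\in J(A)$, and we take $J_{AQ}=J(A)$. For $\ell\le i<q$, let $\Pi_i$ be the orthogonal projection onto the column space of $U_i$ in \eqref{eq:split}. Telescoping gives
\[
B_{AQ}=\sum_{i=\ell}^{q-1}\Pi_\ell\cdots\Pi_{i-1}(I-\Pi_i)B_{AQ}+\Pi_\ell\cdots\Pi_{q-1}B_{AQ},
\]
where empty products are the identity. Since $(I-\Pi_i)U_i=0$, we set
\[
Z_{AQ}=\sum_{i=\ell}^{q-1}\Pi_\ell\cdots\Pi_{i-1}(I-\Pi_i)G_i+\Pi_\ell\cdots\Pi_{q-1}B_{AQ}
\]
and find that $\|Z_{AQ}-B_{AQ}\|_F^2\le L\sum_i\|R_A^{Q,i}\|_F^2$. Regard the last term of $Z_{AQ}$ as having index $q$. The term with index $i$ has its rows in $\Vv_i(J(A))$. Its rank is at most $\dim Y_A$ if $i=\ell$, and at most $r_{i-1}(A)$ if $i>\ell$. By \eqref{eq:cbound},
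\[
c_{J(A)}(Z_{AQ})\lesssim a_\ell\dim Y_A+\sum_{i>\ell}a_i\,r_{i-1}(A).
\]
Each $A$ occurs in at most $k$ such pairs, so their total complexity is $\lesssim\sum_i\Phi_{i-1}a_i$.

The bound on the approximation error now follows from \eqref{eq:bias}, and the bound on the complexity from Lemma~\ref{lem:count}. \qed

\subsection{Proof of Theorem~\ref{thm:cut}}\label{p:cut}

Here $V=\{1,\dots,m\}$, $\In(S)=\In(S;S^c)$, and $C$ denotes universal constants. Rescale $K$ so that its eigenvalues lie in $[1/\xi,1]$.

\paragraph{A family of graphs.} For $y\in\R^m$, let $e^y$ be the diagonal matrix with entries $e^{y_i}$. Define
\[
K_y=e^{-y/2}Ke^{-y/2},\qquad\varphi(y)=(I+K_y)^{-1},\qquad w_{ii'}(y)=\int_\R\varphi_{ii'}(y+\tau\mathbf 1)^2\,d\tau\quad(i\ne i').
\]
The integrand is a rational function of $e^\tau$, and the integral is available in closed form from the spectral decomposition of $K_y$.

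Since $0\preceq\varphi\preceq I$, we have $\varphi_{ii'}^2\le\varphi_{ii}(1-\varphi_{ii})$. Since $\xi^{-1}e^{-y}\preceq K_y\preceq e^{-y}$, we have $\varphi_{ii}\le\xi e^{y_i}$ and $1-\varphi_{ii}\le e^{-y_i}$. So $\varphi_{ii'}^2\le\min(1,\xi e^{-|y_i|})$, and likewise with $y_{i'}$. This justifies the differentiations under the integral sign below, and gives
\begin{equation}\label{eq:decay}
w_{ii'}(y)\le2\xi e^{-|y_i-y_{i'}|/2},\qquad w_{ii'}(y)\le\int|\varphi_{ii'}(y+\tau\mathbf1)|\,d\tau\le6\Lambda .
\end{equation}
The derivative of $\varphi$ in a direction $x$, with $X=\operatorname{diag}(x)$, is
\begin{equation}\label{eq:deriv}
\tfrac12(X\varphi+\varphi X)-\varphi X\varphi .
\end{equation}
In particular, $\partial\varphi_{ii}/\partial y_{i'}=-\varphi_{ii'}^2$ for $i'\ne i$.

Put $\gamma_i(y)=(\log K_y)_{ii}+y_i$. The identity
\[
\log\lambda=\int\{(1+e^{-\tau})^{-1}-(1+\lambda e^{-\tau})^{-1}\}\,d\tau
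\]
shows that $\partial\gamma_i/\partial y_{i'}=w_{ii'}$ for $i'\ne i$. Also $\gamma(y+\tau\mathbf1)=\gamma(y)$. So the Jacobian of $-\gamma$ is the Laplacian of the graph with weights $w(y)$.

\paragraph{Every graph lies below $\In$.} Let $w(y;S)=\sum_{i\in S,\,i'\notin S}w_{ii'}(y)$. We claim that
\begin{equation}\label{eq:below}
w(y;S)\le\In(S)/2\qquad\text{for all }y\text{ and }S.
\end{equation}
Jensen's inequality, applied in an eigenbasis of $(K_y)_{SS}$, gives $\sum_{i\in S}\gamma_i(y)\le\psi(S)$, with equality for $S=V$. So $\sum_{i\in S}\gamma_i$ stays in the interval $[\psi(V)-\psi(S^c),\psi(S)]$, whose length is $\In(S)$. Its derivative along the line $y+t\mathbf1_S$ is $-w(y+t\mathbf1_S;S)$. Hence
\[
\int_\R w(y+t\mathbf1_S;S)\,dt\le\In(S).
\]
By \eqref{eq:deriv}, the derivative of the block $\varphi_{SS^c}$ in the direction $\mathbf1_S$ is $(\frac12I-\varphi_{SS})\varphi_{SS^c}$, and $\|\frac12I-\varphi_{SS}\|\le\frac12$. It follows that $w(y+t\mathbf1_S;S)\ge e^{-|t|}w(y;S)$. Integrating over $t$ proves \eqref{eq:below}.

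\paragraph{Some graph nearly attains $\In$.} For $x\in\R^m$, put $\widehat\In(x)=\int\In(\{i:x_i\le u\})\,du$. We claim that, given $x\in[0,1]^m$, one can find in polynomial time a vector $y$ with
\begin{equation}\label{eq:above}
\widehat\In(x)\le C\Lambda^2\Bigl\{1+\sum_{i<i'}w_{ii'}(y)|x_i-x_{i'}|\Bigr\}.
\end{equation}
Let $\Psi(y)=\frac12\|\log K_y\|_F^2-\frac12|y|^2$. Its gradient is $-\gamma$, so its Hessian is the Laplacian above, and $\Psi$ is convex.

Suppose that $y_1\le\dots\le y_m$, and put $S_r=\{1,\dots,r\}$. Let $\theta_1\ge\dots\ge\theta_m$ be the logarithms of the eigenvalues of $K_y$. By interlacing, $\sum_{s\le r}(\theta_s+y_s)\ge\psi(S_r)$, with equality for $r=m$. We also have $\frac12\theta_s^2-\frac12y_s^2\ge-y_s(\theta_s+y_s)$. Summation by parts gives
\[
\Psi(y)\ge-y_m\psi(V)+\sum_{r<m}(y_{r+1}-y_r)\psi(S_r).
\]
Adding the same bound for $-y$ yields $\Psi(y)+\Psi(-y)\ge\widehat\In(y)$, which then holds for every $y$ by relabeling.

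Take $t_0=m\Lambda^2$, so that $2\Psi(0)\le t_0$. By convexity of $t\mapsto\Psi(tx)$,
\[
\int_{-t_0}^{t_0}\sum_{i<i'}w_{ii'}(tx)(x_i-x_{i'})^2\,dt\ge\frac{\Psi(t_0x)+\Psi(-t_0x)-2\Psi(0)}{t_0}\ge\widehat\In(x)-1 .
\]
By \eqref{eq:decay}, the terms with $|t||x_i-x_{i'}|>12\Lambda$ contribute at most $1$. In the other terms, $|x_i-x_{i'}|\le\min(1,12\Lambda/|t|)$. So, with $v(t)=\sum_{i<i'}w_{ii'}(tx)|x_i-x_{i'}|$,
\[
\widehat\In(x)\le2+24\Lambda(1+\log t_0)\max_{|t|\le t_0}v(t).
\]
By \eqref{eq:decay} and \eqref{eq:deriv}, $v$ has Lipschitz constant at most $Cm^2\Lambda$. A grid of polynomial size therefore contains a point where $v$ is within $1$ of its maximum. This proves \eqref{eq:above}.

\paragraph{Region growing.} Let $d\le1$ be a semimetric on $V$ with $\sum_{i<i'}d_{ii'}\ge m^2/6$, and put $\delta=1/(250\log m)$. We find sets $U$ and $U'$, each of size at least $m/20$, at distance more than $\delta$.

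Pick a remaining point, and consider balls around it among the remaining points. Take the least integer $s\ge0$ for which the ball of radius $(s+1)\delta$ has at most $1.05$ times as many points as the ball of radius $s\delta$. Call the smaller ball a core, remove the larger one, and repeat. Since $1.05^s\le m$, we have $s\delta\le1/12$, so each core has diameter at most $1/6$.

Distinct cores are more than $\delta$ apart, and together they contain at least $0.95m$ points. A core with $\beta m$ points forces $\sum_{i<i'}d_{ii'}\le(1-5\beta^2/6)m^2/2$, so $\beta<0.9$. If some core has at least $m/20$ points, let it be $U$. Otherwise accumulate cores until their union $U$ first has $m/20$ points. In both cases the other cores form $U'$.

\paragraph{The algorithm.} Let $S^*$ attain the minimum in the theorem, and let $\zeta^*$ be the indicator vector of the pairs that it separates. We maintain a vector $\zeta$ of lengths in $[0,1]$, indexed by pairs, starting from $0$. At each step, let $d\le\zeta$ be the shortest-path semimetric, and choose a vector $\mathbf v$ as follows.

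If $\sum_{i<i'}d_{ii'}<m^2/6$, fix a shortest path for each pair. Let $-\mathbf v$ count the number of these paths that use each pair. Then
\[
\langle\mathbf v,\zeta-\zeta^*\rangle\ge|S^*|(m-|S^*|)-m^2/6\ge m^2/18\ge2/9 .
\]
Otherwise, find $U$ and $U'$ as above and put $x_i=\min\{1,d(i,U)/\delta\}$. The sets $\{i:x_i\le u\}$, $0\le u<1$, have sizes between $m/20$ and $19m/20$. Record the one with the smallest value of $\In$; this value is at most $\widehat\In(x)$. Let $\mathbf v=w(y)$, with $y$ from \eqref{eq:above}.

In both cases $|\mathbf v|\le v_0:=6m^3\Lambda$. Replace $\zeta$ by $\zeta-2\mathbf v/(9v_0^2)$, clipped to $[0,1]$. Whenever $\langle\mathbf v,\zeta-\zeta^*\rangle\ge2/9$, this decreases $|\zeta-\zeta^*|^2$ by at least $4/(81v_0^2)$. So among the first $\lceil21m^2v_0^2\rceil$ steps there is one with $\langle\mathbf v,\zeta-\zeta^*\rangle<2/9$, necessarily of the second kind. At that step, \eqref{eq:below} gives $\langle\mathbf v,\zeta\rangle\le\In(S^*)/2+1$. Since $|x_i-x_{i'}|\le\zeta_{ii'}/\delta$, \eqref{eq:above} gives $\widehat\In(x)\le C\Lambda^3\{1+\In(S^*)\}$. We return the best recorded set. \qed

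\section{Other proofs}

We use two facts about a graph with no complete minor on $h$ vertices. First, there is a constant $\chi=\chi(h)$ such that each of its minors has a vertex of degree less than $\chi$ (Mader, 1967). Each minor is therefore $\chi$-colorable and can be oriented with all out-degrees less than $\chi$. Second, if the graph has $m$ vertices, then one can remove at most $h^{3/2}\sqrt m$ of them so that every remaining component has at most $m/2$ vertices (Alon et al., 1990).

\subsection{Proof of Lemma~\ref{lem:noise}}\label{p:noise}

Let the $d'\le\min(d,p)$ columns of $U$ be an $\Omega$-orthonormal basis of the span of the columns of $U_1$ and $U_2$. By Muirhead (1982, Theorem~3.2.11), $\{U^\top(\mathbf X^\top\mathbf X)^{-1}U\}^{-1}$ is a standard Wishart matrix of dimension $d'$ with $n_0-p+d'$ degrees of freedom. By Davidson and Szarek (2001, Theorem~II.13), with the stated probability the square roots of its eigenvalues lie within $\sqrt{d'}+\log p$ of $\sqrt{n_0-p+d'}$.

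So the eigenvalues of $U^\top\tK U$ lie between $(1+x)^{-2}$ and $(1-x)^{-2}$, where $x=(2\sqrt{d'}+\log p)/\sqrt{n_0-p}\le1/4$. Hence
\[
\|U^\top\tK U-I\|\le4x\le12(\sqrt d+\log p)/\sqrt{n_0}.
\]
Finally, $U_s=UC_s$ for matrices $C_s$ with $\|C_s\|\le\sqrt2$. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{p:oracle}

Let $\Xi=M_A^\top(\tK-\Omega)M_Q$. For two sets $J$ and $J'$, define projections $\Gamma_i'$ as in Step~4, from the spaces $\Vv_i(J)+\Vv_i(J')$. We have $\dim Y_A\le a_i$ and $\rank\Gamma_i'\le4ka_i$. By Lemma~\ref{lem:noise} and a union bound, with the stated probability
\[
\|\Xi\Gamma_i'\|^2\le Ca_i\,n_0^{-1}\log^2p
\]
for all $A,Q,J,J'$ and $i$, where $C$ does not depend on $p$.

Let $(\widehat Z,J')$ minimize \eqref{eq:pen}, and put $\widehat c=c_{J'}(\widehat Z)$ and $c=c_J(Z)$. The argument for \eqref{eq:cbound} gives $\sum_ia_i\rank\{(\widehat Z-Z)\Gamma_i'\}\le(L+1)(\widehat c+c)$. The $\Gamma_i'$ are orthogonal projections that sum to the identity. So Cauchy--Schwarz gives, for large $p$,
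\[
2\langle\Xi,\widehat Z-Z\rangle\le\|\widehat Z-Z\|_F\{\nu(\widehat c+c)\}^{1/2}\le\tfrac14\|\widehat Z-Z\|_F^2+\nu(\widehat c+c).
\]
By minimality,
\[
\|\widehat Z-B_{AQ}\|_F^2+\nu\widehat c\le\|Z-B_{AQ}\|_F^2+\nu c+2\langle\Xi,\widehat Z-Z\rangle .
\]
Combine the two displays, and use $\|\widehat Z-Z\|_F^2\le2\|\widehat Z-B_{AQ}\|_F^2+2\|Z-B_{AQ}\|_F^2$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{p:tree}

\paragraph{Preliminaries.} Let $\Qq$ be a family of disjoint sets with union $U$. Let $K_\Qq$ and $\Omega_\Qq$ be the block diagonal parts of $K_{UU}$ and $\Omega_{UU}$. Splitting the sets into their components in $G^\star$ does not change $\Omega_\Qq$. Contract these components and color the resulting minor with $\chi$ colors. Components of the same color are $\Omega$-orthogonal, so Cauchy--Schwarz gives $\Omega_{UU}\preceq\chi\Omega_\Qq$. By \eqref{eq:band},
\begin{equation}\label{eq:color}
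K_{UU}\preceq2\chi K_\Qq .
\end{equation}
Consequently,
\begin{equation}\label{eq:local}
\sum_{P,P'\in\Qq}\|K_{PP}^{-1/2}\Delta_{PP'}K_{P'P'}^{-1/2}\|_F^2\le4\chi^2\Er_U .
\end{equation}
In particular, $\sum_{P\in\Qq}\Er_P\lesssim\Er$.

Put $R=K_\Qq^{-1/2}K_{UU}K_\Qq^{-1/2}-I$. Its diagonal blocks vanish, so $T(\Qq)=\sum\{\mu-\log(1+\mu)\}$, where the sum is over the eigenvalues $\mu$ of $R$. These satisfy $(2p^b)^{-1}\le1+\mu\le2\chi$. Hence there are positive constants $c$ and $C$, not depending on $p$, such that
\begin{equation}\label{eq:TR}
c\|R\|_F^2\le T(\Qq)\le C(\log p)\|R\|_F^2 .
\end{equation}

\paragraph{The cut.} Let $|A|=m\ge2$, and take a separator of the subgraph of $G^\star$ induced on $A$. Its vertices, taken singly, and the remaining components are pieces of size at most $m/2$. They can be grouped into two sets $S$ and $S'$ with sizes in $[m/3,2m/3]$.

Every edge between $S$ and $S'$ meets the separator, so $\Omega_{SS'}$ has rank at most $h^{3/2}\sqrt m$. The matrix $K_{SS}^{-1/2}\Omega_{SS'}K_{S'S'}^{-1/2}$ has operator norm at most $2$. Since $K=\Omega-\Delta$, \eqref{eq:local} and \eqref{eq:TR} give $\In(S;S')\lesssim\sqrt m+\Er_A$. By Theorem~\ref{thm:cut}, the two sides found in Step~1 satisfy the same bound.

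\paragraph{The merging rounds.} Put $\lambda=n_0^{-1/2}\log^2p$. By Lemma~\ref{lem:noise}, with probability at least $1-p^{-2}$, every test in Step~1 has $|u_r^\top(\tK-\Omega)v_r|\le\lambda$. On this event, linked parts have $u_r^\top\Omega v_r\ne0$ for some $r$, so they are joined by an edge. By induction, all parts are connected.

Consider one round on a side $U$, with current partition $\Qq$. For two unlinked parts $P$ and $P'$,
\[
\|R_{PP'}\|_F^2=\sum_r(u_r^\top Kv_r)^2\le2\sum_r(u_r^\top\Omega v_r)^2+2\|K_{PP}^{-1/2}\Delta_{PP'}K_{P'P'}^{-1/2}\|_F^2 .
\]
The sum on the right vanishes unless $P$ and $P'$ are adjacent, and it is always at most $4\lambda^2\min(|P|,|P'|)$. The parts are connected, so their adjacency graph is a minor of $G^\star$. Orienting it shows that $\min(|P|,|P'|)$, summed over adjacent pairs, is at most $\chi|U|$. By \eqref{eq:local}, the unlinked pairs therefore contribute $\lesssim\Er_U+p\lambda^2\lesssim\Er_U+1$ to $\|R\|_F^2$.

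Merging reduces $T(\Qq)$ by the sum of $T$ over the merged groups. By \eqref{eq:TR}, this reduction is at least $c$ times the contribution of the linked pairs to $\|R\|_F^2$. Using \eqref{eq:TR} again, the new value $T'$ satisfies
\[
T'\le(1-c'/\log p)\,T(\Qq)+e,\qquad e\lesssim\Er_U+1,
\]
for a constant $c'>0$. Initially $T\le p\log(2p^b)$. After $\lceil\log^3p\rceil$ rounds, $T\lesssim\Er_U+1$.

Finally, $T(\text{children of }A)$ is the information across the cut plus the final values of $T$ on the two sides. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{p:count}

Let $A_1,\dots,A_s$ be the children of a cluster $A$, in order. The definition \eqref{eq:info} telescopes:
\[
\sum_r\In(A_r;A_r^-)=\sum_r\psi(A_r)+\psi(A^-)-\psi(A^-\cup A)=\In(A;A^-)+T(\{A_1,\dots,A_s\}).
\]
The same holds with $A^+$. Hence
\begin{equation}\label{eq:add}
\sum_rt(A_r)=t(A)+2\,T(\text{children of }A).
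\end{equation}

Fix $\ell<L$ and a cell $A$ of higher level. Let $\tau$ be the sum of $t(P)$ over the $P\in\Pp_\ell$ contained in $A$. By \eqref{eq:add} and Lemma~\ref{lem:tree}, $\tau-t(A)\lesssim\sum(\sqrt{|A'|}+\Er_{A'})$. Here the sum is over the clusters $A'\subseteq A$ that strictly contain a member of $\Pp_\ell$.

At each of the at most $20\log p$ depths, these clusters are disjoint, so $\sum\Er_{A'}\lesssim\Er$. Those with $|A'|>g^\ell$ contribute at most $|A|g^{-\ell/2}$ to $\sum\sqrt{|A'|}$. The others have $t(A')>g^{1+\ell/2}$. By \eqref{eq:add} their values of $t$ sum to at most $\tau$, so they contribute at most $\tau/g$. For large $p$ this last term can be absorbed into the left side, and we get
\[
\tau\lesssim t(A)+|A|g^{-\ell/2}+\Er .
\]
By \eqref{eq:info}, at most $g^2t(P)$ constraints define $Y_P$ inside $F_P$. So $f_P\le g^2t(P)$, and
\begin{equation}\label{eq:fsum}
\sum_{P\in\Pp_\ell,\ P\subseteq A}f_P\lesssim g^2\{t(A)+|A|g^{-\ell/2}+\Er\}.
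\end{equation}

If $A$ has level $\ell\ge1$, then $\dim F_A$ is the sum of $f_P$ over the $P\in\Pp_{\ell-1}$ contained in $A$. If $A$ has level $0$, then $\dim F_A=1$. This proves the first claim.

Every cell of level $\ell$ has $|A|\le g^\ell$ and $t(A)\le g^{1+\ell/2}$. This includes $V$, for which $t(V)=0$, and the singletons, for which $t\le2\log(2p^b)$. So \eqref{eq:fsum} gives
\[
a_\ell\lesssim g^3(g^{\ell/2}+\Er),\qquad\Phi_{\ell-1}\lesssim g^2(p\,g^{(1-\ell)/2}+\Er).
\]
We also have $\Phi_{\ell-1}\le p$ and $g^{\ell/2}\le p$. Therefore
\[
\Phi_{\ell-1}a_\ell\lesssim g^3\bigl(\Phi_{\ell-1}g^{\ell/2}+p\Er\bigr)\lesssim g^6p(1+\Er).\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:order}}\label{p:order}

Place the cell $V$ first in the order. This increases each $|J(A)|$ by at most one, so it suffices to treat the graph $\mathcal G$ in which distinct cells of level less than $L$ are adjacent when they touch. These cells are connected in $G^\star$.

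The least possible value of $\max_A|J(A)|$ is the weak $(j+1)$-coloring number of $\mathcal G$. We use the following result of Zhu (2009), in the form given by Ne\v{s}et\v{r}il and Ossona de Mendez (2012, Chapters 4, 5 and 7). Suppose that, for every $r$, there is a constant $d_r$ such that any graph $F$ with a subdivision in $\mathcal G$ whose paths have length at most $r$ has at most $d_r|V(F)|$ edges. Then each weak coloring number of $\mathcal G$ is bounded by an explicit function of its index and of the $d_r$.

Take such a subdivision. Call $z'$ an ancestor of $z$ if $z\prec z'$. Each cell has fewer than $L$ ancestors in $\mathcal G$, and two distinct cells intersect only if one is an ancestor of the other.

Discard every edge of $F$ whose path contains an ancestor of one of its endpoints. The paths are internally disjoint, so a given endpoint and a given ancestor of it lie together on at most one path. At most $L|V(F)|$ edges are therefore discarded.

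On each remaining path, replace every cell by its highest ancestor on that path, if it has one. The endpoints are unchanged, and consecutive cells still touch. So the result contains a path with the same endpoints, made of pairwise disjoint cells from the original path.

Now mark each cell independently with probability $1/2$. Call a cell exposed if it is marked and none of its ancestors is. Exposed cells are disjoint and connected, so they induce in $\mathcal G$ a minor of $G^\star$. The edges of $F$ whose new paths are entirely exposed form a minor of this minor, so there are at most $\chi|V(F)|$ of them. Each new path is entirely exposed with probability at least $2^{-L(r+1)}$. Taking expectations shows that we may use $d_r=L+2^{L(r+1)}\chi$. \qed

\subsection{Proof of Lemma~\ref{lem:basis}}\label{p:basis}

The cells of one level are disjoint. Applying \eqref{eq:color} to each level gives $\|M^\top KM\|\le2\chi(L+1)$. By \eqref{eq:band}, it follows that $\|M^\top\Delta M\|\lesssim1/g$.

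Fix a cell $A$ and a $K$-unit vector $y\in Y_A$. By construction, $y$ is $K$-orthogonal to $Y_z$ whenever $z\prec A$ or $A\prec z$. Every other cell $z\neq A$ lies in $A^-$ or in $A^+$. For a coefficient vector $x$, let $u^\pm$ be the sum of $M_zx_z$ over the cells $z\subseteq A^\pm$. The $K$-norms of $u^\pm$ are $\lesssim|x|$. By the definition of $Y_A$, $|y^\top Ku^\pm|$ is at most $1/g$ times the $K$-norm of $u^\pm$.

Thus every block column of $I-M^\top KM$ has operator norm $\lesssim1/g$. The same is then true of $W=I-M^\top KM-M^\top\Delta M$.

The block $W_{Az}$ vanishes unless $A$ and $z$ touch. Consider the block lower triangle of $W$, in the order of Lemma~\ref{lem:order}, with or without the diagonal. Its nonzero blocks in row $A$ have $z\in J(A)$, so there are at most $k$ of them. By the first inequality in \eqref{eq:mask}, the triangle has norm $\lesssim1/g$. Since $W$ is symmetric, $\|W\|\lesssim1/g$. Adding back $M^\top\Delta M$ gives the bound for $I-M^\top KM$. \qed

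\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agmon, S. (1954). The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:382--392.

Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.}, 3:801--808.

Armstrong, R., Damle, A., and Otto, S. E. (2026). Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944.

Beylkin, G., Coifman, R., and Rokhlin, V. (1991). Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.}, 44:141--183.

Bhattacharyya, A., Gayen, S., George John, P., Sen, S., and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

Bunea, F., She, Y., and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39:1282--1309.

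Chechetka, A. and Guestrin, C. (2007). Efficient principled learning of thin junction trees. In \emph{Advances in Neural Information Processing Systems}.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14:462--467.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1. North-Holland.

Dempster, A. P. (1972). Covariance selection. \emph{Biometrics}, 28:157--175.

Devroye, L., Mehrabian, A., and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.}, 14:2338--2361.

Drange, P. G., et al. (2016). Kernelization and sparseness: the case of dominating set. In \emph{Symposium on Theoretical Aspects of Computer Science}.

George, A. (1973). Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10:345--363.

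Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In \emph{Advances in Neural Information Processing Systems}.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kierstead, H. A. and Yang, D. (2003). Orderings on graphs and game coloring number. \emph{Order}, 20:255--264.

Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46:787--832.

Lipton, R. J., Rose, D. J., and Tarjan, R. E. (1979). Generalized nested dissection. \emph{SIAM J. Numer. Anal.}, 16:346--358.

Liu, C. and Martin, R. (2019). An empirical $G$-Wishart prior for sparse high-dimensional Gaussian graphical models. arXiv:1912.03807.

Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. \emph{Math. Ann.}, 174:265--268.

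Misra, S., Vuffray, M., and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In \emph{Conference on Learning Theory}.

Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Narasimhan, M. and Bilmes, J. (2004). PAC-learning bounded tree-width graphical models. In \emph{Uncertainty in Artificial Intelligence}.

Ne\v{s}et\v{r}il, J. and Ossona de Mendez, P. (2012). \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer.

Owhadi, H. (2017). Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Rev.}, 59:99--149.

Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.}, 2:494--515.

Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40:1715--1737.

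Zhu, X. (2009). Colouring graphs with bounded generalized colouring number. \emph{Discrete Math.}, 309:5562--5568.

\endgroup
\end{document}
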